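\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hp}{\hat{\pi}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Optimal Pricing and Referrals for\\ General Degree Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field adoption game of Leduc, Jackson and Johari, a monopolist encourages consumers to try a product through early discounts and referral rewards. Discounts are known to be optimal on regular networks, and referrals in a star-like limit. We solve the monopolist's problem for every degree distribution with finite mean, assuming that early adoption has nonnegative expected value. Two prices and a linear reward earn, in the limit, as much as a seller who observes degrees. Discounts alone beat referrals alone whenever the largest degree is at most $1/p$ times the smallest, where $p$ is the prior probability of high quality, and this constant is sharp. We determine exactly which pairs of smallest and largest degrees admit a network on which discounts alone are optimal. We also give necessary and sufficient conditions for each class of policies to approach the upper bound on profit along a sequence of networks. Referrals alone approach it whenever any policies do, and obey a sharp square-root bound.

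\medskip
\noindent{\bf Keywords}: Referral Incentives, Dynamic Pricing, Social Learning, Network Games, Screening.

\noindent{\bf JEL Codes}: D85, D42, C72, L12
\end{abstract}

\section{Introduction}

This paper studies how a monopolist should sell a new product to consumers who can learn its quality from their neighbors. Each consumer would like someone else to try the product first, so the seller has to pay for experimentation. An early discount attracts consumers with few neighbors, who have little chance of learning by waiting. A referral reward attracts consumers with many neighbors, who inform many others. The question is which instrument, or which combination, suits a given network.

\citet{LJJ}, henceforth LJJ, introduced a two-period model of this problem. They compare the optimal profit $\hp$ with the best profit $\hp_\D$ from two prices and no reward, and the best profit $\hp_\R$ from one price and a reward. Their main theorem on pricing (Theorem 3) concerns $d$-regular networks. It states that (i) $\hp=\hp_\D>\hp_\R$, and (ii) as $d\to\infty$, all three profits tend to the value $A_1^H$ of the product to an informed late adopter, which is an upper bound on profit. Their Proposition 7 shows that referrals are optimal in an iterated limit of networks with two degrees. For other networks their comparison is numerical.

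We extend both parts of that theorem to all degree distributions with finite mean. We keep the mean-field model and the pooling benchmark of LJJ, and assume that early adoption has nonnegative expected value before payments. There are four main results.

First, $\hp$ equals the profit of a seller who observes every consumer's degree. An explicit policy with parameter $\ve$ earns at least $(1-2\ve)\hp$ in each of its equilibria (Theorem \ref{th:opt}).

Second, $\hp>\hp_\R$ on every network, and $\hp_\D>\hp_\R$ whenever the ratio of the largest to the smallest degree is at most $1/p$, where $p$ is the prior probability of high quality. The constant cannot be raised: on every finitely supported distribution with a larger ratio, referrals beat discounts once all degrees are scaled up enough (Theorem \ref{th:rank}).

Third, the equality $\hp=\hp_\D$ is fragile. It fails whenever degrees are unbounded. For bounded degrees, one explicit inequality decides whether it holds on some network with given smallest and largest degrees (Theorem \ref{th:two}).

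Fourth, we characterize the sequences of networks along which each profit tends to $A_1^H$. The condition is the same for $\hp_\R$ as for $\hp$. If $\hp$ falls short of $A_1^H$ by a small fraction $L$, then $\hp_\R$ falls short by a fraction of at most $(1+o(1))\sqrt{2L/p}$, and this is sharp (Theorem \ref{th:limit}). As an application we find the rates of convergence for the untruncated distributions of \citet{JR}, which LJJ study numerically in truncated form.

Our analysis is closest to LJJ and uses two of their ideas: vanishingly small incentives can sort consumers, and a seller who knows that quality is high pays a markup of $1/p$ on referral rewards. We are not aware of later work that solves their problem beyond the cases above. Referral programs are studied in other models by \citet{BGL}, \citet{KO} and \citet{CPR}. \citet{LSV} find that optimal rewards are nonlinear, and that the loss from linear rewards scales with the square root of the average degree. Their model has no learning about quality, and their square-root bound concerns a different quantity from ours. \citet{FG} study the value of network information under consumption externalities, and \citet{Neoh} compare budgeted referral menus with a designer who observes types. Our optimal policy applies the principle of paying agents in proportion to their marginal contributions \citep{Groves,Sandholm}. Our extremal example adapts the equal-revenue distributions of auction theory (see, e.g., \citealp{HR}).

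Section \ref{sec:model} recalls the model. Section \ref{sec:profit} states and discusses the results, and Section \ref{sec:conc} offers concluding remarks. The proofs are collected in the appendix.

\section{The Mean-Field Adoption Game}
\label{sec:model}

\subsection{Consumers and Strategies}

Quality is high with prior probability $p\in(0,1)$. A consumer knows her own degree and may buy early, buy late, or not buy. A consumer who waits learns the quality if at least one neighbor bought early. She never buys late unless she has learned that quality is high, in which case the product is worth $A_1^H$ to her. Buying early has expected value $\bar A$ before payments, including the option of continued use. We measure money so that $A_1^H=1$, and write $a=\bar A$ and $c=1-a$.

\begin{assumption}
\label{as:main}
$0\le a<p$, and the degree distribution $f$ on $\{1,2,\dots\}$ has finite mean $m$.
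\end{assumption}

This assumption is maintained throughout. The inequality $a<p$ is Assumption 2 of LJJ, and a finite mean is needed to define the distribution $\tf(d)=df(d)/m$ of a neighbor's degree. The condition $a\ge0$ is our addition.\footnote{If $a<0$, a two-price policy makes sales only at a negative early price, so a low-quality seller would not pool on it. Some lower bound on $a$ is also needed in Theorem 3(i) of LJJ, since all three profits are zero on a $d$-regular network if $a\le-d$. Their numerical examples have $a=0.3$ and $p=0.4$.} Let $\dl$ and $\du\le\infty$ be the infimum and supremum of the support of $f$. The network is \emph{regular} if $\dl=\du$. Degrees always range over the support.

A strategy $\mu$ gives the probability $\mu(d)$ that a consumer of degree $d$ buys early. Each neighbor is taken to buy early independently with probability $\alpha$, and to wait with probability $x$, where
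\[
\alpha=\sum_d\tf(d)\mu(d),\qquad x=1-\alpha .
\]
We call $x$ the \emph{waiting share} of $\mu$. The fractions of early adopters and of informed waiting consumers are
\[
\beta(\mu)=\sum_d f(d)\mu(d),\qquad \gamma(\mu)=\sum_d f(d)(1-\mu(d))(1-x^d).
\]

\begin{definition}[Threshold strategies]
A strategy is \emph{lower-threshold} if $\mu(j)<1$ implies $\mu(k)=0$ for all $k>j$. It is \emph{upper-threshold} if $\mu(j)>0$ implies $\mu(k)=1$ for all $k>j$.
\end{definition}

For each $x\in[0,1]$ there is exactly one strategy of each kind with waiting share $x$. We denote them by $\mu^L_x$ and $\mu^U_x$. For $x<1$, the smallest degree that buys early with positive probability under $\mu_x^U$ is the quantile
\[
t(x)=\min\Big\{d:\sum_{k\le d}\tf(k)>x\Big\}.
\]

\subsection{Pricing Policies and Profit}

A policy $(P_0,P_1,\eta)\in\mathbb R\times\mathbb R_+\times\mathbb R_+$ consists of an early price, a late price, and a reward paid to an early adopter for each neighbor who buys late. If $P_1<1$, the gain from buying early rather than waiting is
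\begin{equation}
\label{eq:delta}
\Delta(d)=a-P_0+p\eta xd-p(1-P_1)(1-x^d).
\end{equation}
A strategy is an \emph{equilibrium} if, at its own waiting share, $\mu(d)=1$ where $\Delta(d)>0$ and $\mu(d)=0$ where $\Delta(d)<0$. Equilibria exist (LJJ, Theorem 1 and Section 4.1).

As in LJJ, the two types of seller pool, so that consumers keep the prior $p$, and the objective is the profit of the high-quality seller:
\begin{equation}
\label{eq:profit}
P_0\beta(\mu)+P_1\gamma(\mu)-\eta x\alpha m .
\end{equation}
If $P_1>1$, there are no late sales and no rewards.

The \emph{two-price} class $\D$ consists of the policies with $\eta=0$, and the \emph{referral} class $\R$ of those with $P_0=P_1$. To avoid relying on complete indifference, LJJ define the \emph{value} of a policy as the limit superior of the best equilibrium profit as prices approach it from below and the reward from above, within the class considered. Equilibria at $P_1=1$ are therefore never used. We follow this convention, and let $\hp$, $\hp_\D$ and $\hp_\R$ be the suprema of the value over all policies, over $\D$ and over $\R$. The corresponding \emph{shortfalls} are
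\[
L=1-\hp,\qquad L_\D=1-\hp_\D,\qquad L_\R=1-\hp_\R .
\]

\section{Profit Maximization}
\label{sec:profit}

\subsection{The Optimal Policy}

A seller who could dictate $\mu$ and charge each buyer her full willingness to pay would earn
\begin{equation}
\label{eq:W}
W(\mu)=a\beta(\mu)+\gamma(\mu)=a+\sum_d f(d)(1-\mu(d))(c-x^d).
\end{equation}
Our first result is that the three anonymous instruments do just as well. We write $z^+=\max\{z,0\}$.

\begin{theorem}[Optimal profit on general networks]
\label{th:opt}
For every degree distribution:
\begin{itemize}
\item[(i)] The optimal profit is
\[
\hp=\max_\mu W(\mu)=a+\max_{0\le x\le1}\ \inf_{\lambda\ge0}\Big\{\lambda mx+\sum_d f(d)\,(c-x^d-\lambda d)^+\Big\}.
\]
\item[(ii)] Let $\mu$ maximize $W$, let $x$ be its waiting share, and put $\lambda=\sum_k\tf(k)(1-\mu(k))x^{k-1}$. Then $0<x<1$, $\lambda>0$, and
\begin{equation}
\label{eq:foc}
\mu(d)=1\ \text{ if } x^d+\lambda d>c,\qquad \mu(d)=0\ \text{ if } x^d+\lambda d<c .
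\end{equation}
\item[(iii)] For each $\ve\in(0,1)$, this $\mu$ is an equilibrium of the policy
\begin{equation}
\label{eq:policy}
P_0=(1-p\ve)a,\qquad P_1=1-\ve,\qquad \eta=\ve\lambda/x,
\end{equation}
and every equilibrium of that policy yields at least $(1-2\ve)\hp$.
\end{itemize}
\end{theorem}

Moving a consumer of degree $d$ to the first period has three effects. She pays $c$ less. She is no longer lost through ignorance, which had probability $x^d$. She also informs her neighbors, which is worth $\lambda$ per link. These effects are constant, geometric and linear in $d$, exactly like the terms of \eqref{eq:delta}. Policy \eqref{eq:policy} makes each consumer's private gain $p\ve$ times her contribution to $W$. The choices of consumers do not depend on $\ve$, while their rents vanish with it.

The restricted classes also reduce to problems in one variable. Define
\[
R(x)=\beta(\mu^U_x)+\gamma(\mu^U_x)-\frac{c\,m(1-x)}{p\,t(x)},\qquad R^*=\sup_{0<x<1}R(x).
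\]

\begin{proposition}[Optimal restricted policies]
\label{pr:restricted}
For every degree distribution:
\begin{itemize}
\item[(i)] $\hp_\D=\max_x W(\mu_x^L)>a$.
\item[(ii)] $R^*\le\hp_\R\le\max\{a,R^*\}$. If $\hp_\R>a$, then $\hp_\R=R(x)$ for some $x\in(0,1)$, and this profit is approached by policies whose price tends to $1$ and whose reward tends to $c/(p\,x\,t(x))$.
\end{itemize}
\end{proposition}

The formula in part (i) comes from the proof of Proposition 6 of LJJ. Part (ii) gives a counterpart for referrals, which they left open because a referral policy might attract both low and high degrees. We show that this cannot happen at a price above $a$. The formula is exact unless referrals earn at most $a$, in which case two prices are strictly better.

\subsection{Comparing Discounts and Referrals}

\begin{theorem}[A sharp threshold for the degree ratio]
\label{th:rank}
\leavevmode
\begin{itemize}
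\item[(i)] For every degree distribution, $\hp>\hp_\R$.
\item[(ii)] If $\du/\dl\le1/p$, then $\hp_\D>\hp_\R$.
\item[(iii)] Fix $f$ with finite support, mean $m$ and extreme degrees $\dl,\du$. Define $f_n$ by $f_n(nd)=f(d)$. As $n\to\infty$, the shortfalls on $f_n$ satisfy
\[
L\sim\frac{cm}{\dl\,\du}\cdot\frac{\ln n}{n},\qquad \frac{L_\D}{L}\to\frac{\du}{\dl},\qquad \frac{L_\R}{L}\to\frac1p .
\]
In particular, if $\du/\dl>1/p$, then $\hp_\R>\hp_\D$ on $f_n$ for all large $n$.
\end{itemize}
\end{theorem}

To supply a given amount of information, discounts may need up to $\du/\dl$ times as many early adopters as referrals. Referrals cost at least $1/p$ times as much per early adopter, since consumers expect to collect them only with probability $p$. In dense networks both factors are attained, and the smaller one wins. The optimal policy avoids both costs. With $p=0.4$, the critical degree ratio is $2.5$.

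On a regular network every strategy is lower-threshold, so Theorem \ref{th:opt} and Proposition \ref{pr:restricted} give $\hp_\D=\hp$. Together with Theorem \ref{th:rank}, this recovers Theorem 3 of LJJ and adds its rate of convergence. The next result shows how far the equality extends.

\begin{theorem}[Optimality of two-price policies]
\label{th:two}
\leavevmode
\begin{itemize}
\item[(i)] If $\du=\infty$, then $\hp_\D<\hp$.
\item[(ii)] Fix integers $1\le\dl<\du$. There is a distribution with smallest degree $\dl$, largest degree $\du$ and $\hp_\D=\hp$ if and only if
\begin{equation}
\label{eq:range}
\big(\du-\dl+1\big)^{1/(\du-\dl)}<\Big(\frac{\du+1}{c}\Big)^{1/\du}.
\end{equation}
\item[(iii)] For each $K>1$ there is $d_0=d_0(K,c)$ such that, if $d_0\le\dl\le\du\le K\dl$, then $\hp_\D=\hp$ if and only if the network is regular.
\end{itemize}
\end{theorem}

Thus neither restricted class is optimal for Poisson, geometric or power-law degrees. At the parameter $c=0.7$ used by LJJ, inequality \eqref{eq:range} fails whenever $2\le\dl<\du\le9$. Among networks with degrees in that range, two prices are optimal only on the regular ones.

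\subsection{Approaching the Upper Bound on Profit}

Let $G(x)=\sum_d f(d)x^d$. Let $\Lambda(\ve)$ be the share of all link ends held by the least connected fraction $\ve$ of consumers, so that $\Lambda$ is the Lorenz curve of the degrees.

\begin{theorem}[Limiting profit]
\label{th:limit}
Fix $a$ and $p$.
\begin{itemize}
\item[(i)] For every degree distribution,
\[
L<L_\R\le\sqrt{2L/p}+L/c .
\]
There are finitely supported distributions along which $L\to0$ and $L_\R\sim\sqrt{2L/p}$.
\item[(ii)] Along any sequence of degree distributions, with functions $G_n$ and $\Lambda_n$,
\[
\hp_\R\to1\iff\hp\to1\iff G_n\big(\Lambda_n(1-\ve)\big)\to0\ \text{ for all }\ve\in(0,1).
\]
\item[(iii)] Along any such sequence,
\[
\hp_\D\to1\iff G_n\big(1-\Lambda_n(\ve)\big)\to0\ \text{ for all }\ve\in(0,1).
\]
\end{itemize}
\end{theorem}

The condition in part (ii) says that any fixed fraction of the best connected consumers can inform almost everyone. Part (iii) asks the same of the least connected. On $d$-regular networks both expressions equal $(1-\ve)^d$. In the star-like limit of LJJ only the first condition holds, so no bound on $L_\D$ can vanish with $L$. The square root in part (i) comes from the rents that a linear reward leaves to consumers far above the adoption threshold.

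The proof is quantitative and gives rates for specific families.

\begin{corollary}[Jackson--Rogers distributions]
\label{co:JR}
Fix $r>0$, and let the degrees have distribution function $F(d)=1-\big(rM/(d+rM)\big)^{1+r}$ for $d=0,1,2,\dots$. As $M\to\infty$,
\[
L_\D=\Theta\big(M^{-1/3}\big),\qquad L=\Theta\big(M^{-(1+r)/(1+2r)}\big),\qquad L_\R=\Theta\big(M^{-(1+r)/(1+2r)}\big).
\]
In particular, $\hp_\R>\hp_\D$ for all large $M$.
\end{corollary}

Here the mean degree lies between $M$ and $M+1$. LJJ observed numerically, with $r=2$ and degrees truncated at $200$, that referrals overtake discounts as the mean grows. The corollary proves this for the untruncated family and every $r>0$.

\subsection{Model Extensions}

LJJ discuss capped rewards, and suggest studying a seller who knows the degrees. Neither helps once two prices and a linear reward are available.

\begin{corollary}[Observed degrees and nonlinear rewards]
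\label{co:ext}
Suppose that the seller observes degrees and sets prices $P_0(d)$ and $P_1(d)\ge0$. Suppose also that she may pay an early adopter any nonnegative reward that is zero when no neighbor buys late. If consumers hold the prior $p$, the high-quality seller earns at most $\hp$ in every equilibrium.
\end{corollary}

The restriction on rewards excludes refunds for low quality, which LJJ also exclude. The gains from capping that they find numerically arise under the constraint $P_0=P_1$.

\section{Conclusion}
\label{sec:conc}

Under Assumption \ref{as:main}, a discount combined with a linear referral reward screens consumers by degree at vanishing cost. A seller confined to one of the two instruments should use discounts if the degree ratio is at most $1/p$. If degrees are bounded and their ratio is larger, she should use referrals once the degrees are scaled up enough. Referrals alone approach the upper bound on profit whenever that is possible at all.

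These conclusions concern the mean-field game, and costless screening relies on consumers differing only in degree. Private differences in valuations, and correlation between the degrees of neighbors, are left for future work.

\section{Appendix}

\subsection{Preliminary Facts}

The set of strategies is compact in the product topology. The functions $\alpha,\beta,\gamma$ and $W$ are continuous on it by dominated convergence, and $\mu_x^L$ and $\mu_x^U$ are continuous in $x$.

Let $U(\mu)=\sum_d f(d)(1-\mu(d))x^d=1-\beta(\mu)-\gamma(\mu)$ be the fraction of consumers who stay uninformed. Then
\begin{equation}
\label{eq:loss}
1-W(\mu)=U(\mu)+c\beta(\mu),\qquad 1-R(x)=U(\mu_x^U)+\frac{c\,m(1-x)}{p\,t(x)} .
\end{equation}
We have $U(\mu)\le G(x)$. Since $c\le1$, we also have $c\mu(d)+(1-\mu(d))x^d\ge cx^d$. Hence
\begin{equation}
\label{eq:sandwich}
c\max\{\beta(\mu),G(x)\}\le1-W(\mu)\le\beta(\mu)+G(x).
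\end{equation}

It is sometimes convenient to use the variables $y(d)=\tf(d)(1-\mu(d))\in[0,\tf(d)]$. In these variables, \eqref{eq:W} reads
\begin{equation}
\label{eq:y}
W=a+m\sum_d y(d)\varphi_d(x),\qquad x=\sum_d y(d),\qquad \varphi_d(x)=\frac{c-x^d}{d}.
\end{equation}

\begin{lemma}
\label{le:value}
(a) If $P_1<1$, an equilibrium $\mu$ yields at most $W(\mu)$. If $P_1>1$, an equilibrium yields at most $a$.

(b) If $0<P_1<1$, all equilibria have the same waiting share. If they all yield at least $v$, the policy has value at least $v$ in each class that contains it.
\end{lemma}

\begin{proof}
(a) Let $P_1<1$. If $\mu(d)>0$, then $\Delta(d)\ge0$, so $P_0\le a+p\eta xd$. The seller's net receipt $P_0-\eta xd$ from such a buyer is therefore at most $a$. Late buyers pay less than $1$. If $P_1>1$, there are only early sales, and these require $P_0\le a$.

(b) The first claim follows the argument of LJJ. Each $\Delta(d)$ is strictly increasing in $x$. If equilibria $\mu,\mu'$ had waiting shares $x>x'$, then $\mu\ge\mu'$ pointwise, which gives $x\le x'$, a contradiction.

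For the second claim, take policies approaching the given one as in the definition of value, and an equilibrium of each. A subsequence of these equilibria converges. By continuity its limit is an equilibrium of the given policy, and the profits \eqref{eq:profit} converge to the profit of that equilibrium.
\end{proof}

\begin{lemma}
\label{le:rearr}
Let $g$ be bounded and nonincreasing, and let $\mu$ have waiting share $x\in(0,1)$. Then $\sum_d\tf(d)\mu(d)g(d)\ge\sum_d\tf(d)\mu_x^U(d)g(d)$. The inequality is strict if $g$ is strictly decreasing and $\mu\ne\mu_x^U$.
\end{lemma}

\begin{proof}
The two strategies have the same $\alpha$, so the difference between the two sides is
\[
\sum_d\tf(d)\big(\mu(d)-\mu_x^U(d)\big)\big(g(d)-g(t(x))\big).
\]
Every term is nonnegative. Distinct strategies with the same $\alpha$ differ at some degree other than $t(x)$, which gives strictness.
\end{proof}

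\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{th:opt}]
{\em Part (ii):} A maximizer exists by compactness. By \eqref{eq:W}, any strategy with $0<x<c$ has $W>a$. The strategies with $x=0$ and $x=1$ have $W=a$ and $W=0$. So $\max W>a$, every maximizer has $0<x<1$, and hence $\lambda>0$.

The series in \eqref{eq:W} can be differentiated term by term for $x<1$, and $\partial x/\partial\mu(d)=-df(d)/m$. Thus
\[
\frac{\partial W}{\partial\mu(d)}=-f(d)(c-x^d)+\frac{df(d)}{m}\sum_k f(k)(1-\mu(k))kx^{k-1}=f(d)\,(x^d+\lambda d-c).
\]
Optimality in each coordinate gives \eqref{eq:foc}.

{\em Parts (i) and (iii):} Substituting \eqref{eq:policy} into \eqref{eq:delta}, at the waiting share $x$ of $\mu$, gives
\[
\Delta(d)=p\ve\,(x^d+\lambda d-c).
\]
So $\mu$ is an equilibrium. Any other equilibrium $\nu$ has the same waiting share by Lemma \ref{le:value}(b), and thus differs from $\mu$ only where $c-x^d=\lambda d$. Therefore
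\[
W(\nu)-W(\mu)=\lambda\sum_d f(d)\,d\,(\mu(d)-\nu(d))=0 .
\]
Since $dx^{d-1}(1-x)\le1-x^d$, we have $\lambda\alpha m\le\gamma(\mu)\le W(\mu)$. The profit from $\nu$ is then
\[
W(\nu)-\ve\big(pa\beta(\nu)+\gamma(\nu)\big)-\ve\lambda\alpha m\ \ge\ (1-2\ve)W(\mu).
\]
Letting $\ve\to0$ and using Lemma \ref{le:value}(b) gives $\hp\ge\max W$. Lemma \ref{le:value}(a) gives the reverse inequality. This proves (iii) and the first equality in (i).

For the second equality, let $B(x,\lambda)$ be the expression in braces. If $\mu$ is any strategy with waiting share $x$, then for every $\lambda\ge0$,
\[
W(\mu)=a+\lambda mx+\sum_d f(d)(1-\mu(d))(c-x^d-\lambda d)\le a+B(x,\lambda).
\]
Conversely, fix $x\in[0,1]$. Let $\lambda$ be the least nonnegative number for which $\{d:\varphi_d(x)>\lambda\}$ has $\tf$-mass at most $x$. Put $y=\tf$ on this set, and $y=0$ where $\varphi_d(x)<\lambda$. If $\lambda>0$, the set $\{d:\varphi_d(x)\ge\lambda\}$ has mass at least $x$, so we can choose $y$ at the remaining degrees to make $\sum_d y(d)=x$. If $\lambda=0$, put $y=0$ there. In both cases $m\sum_d y(d)\varphi_d(x)=B(x,\lambda)$ and $\sum_d y(d)\le x$. Each $\varphi_d$ is decreasing, so \eqref{eq:y} shows that this strategy has $W\ge a+B(x,\lambda)$.
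\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:restricted}]
{\em Part (i):} As in the previous proof, $\max_xW(\mu_x^L)$ exceeds $a$ and is attained at some $x\in(0,1)$. If $\eta=0$ and $P_1<1$, every equilibrium is lower-threshold: either it is identically $0$ or $1$, or $\Delta$ is strictly decreasing in $d$. Lemma \ref{le:value}(a) gives the upper bound.

For the lower bound, take the maximizing $x$, and let $k$ be the largest degree with $\mu_x^L(k)>0$. The policy $(a-p\ve(1-x^k),1-\ve,0)$ has $\Delta(d)=p\ve(x^d-x^k)$ at $x$. By Lemma \ref{le:value}(b), its only equilibrium is $\mu_x^L$. Its profit tends to $W(\mu_x^L)$ as $\ve\to0$.

{\em Part (ii):} We first bound the profit from an equilibrium $\mu$ of $(P,P,\eta)$. It is at most $a$ if $P\le a$, if $P>1$, or if $x=1$. So let $a<P<1$ and $x<1$. Then $x>0$, because $x=0$ would make every $\Delta(d)$ negative. Now
\begin{equation}
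\label{eq:cross}
\frac{\Delta(d)}{d}=p\eta x-\frac{P-a}{d}-p(1-P)\frac{1-x^d}{d}
\end{equation}
is strictly increasing in $d$, since $(1-x^d)/d$ is decreasing. Hence $\mu=\mu_x^U$. The condition $\Delta(t(x))\ge0$ gives $\eta x\ge(P-a)/(p\,t(x))$. The profit is therefore at most
\[
P\big(\beta(\mu)+\gamma(\mu)\big)-\frac{(P-a)\,m(1-x)}{p\,t(x)} .
\]
For fixed $x$ this expression is affine in $P$. It is at most $a$ at $P=a$, and equals $R(x)$ at $P=1$. Thus $\hp_\R\le\max\{a,R^*\}$.

Conversely, fix $x\in(0,1)$ and $P\in(a,1)$, and set
\[
\eta=\frac{P-a+p(1-P)(1-x^{t(x)})}{p\,x\,t(x)} .
\]
Then $\Delta(t(x))=0$ at $x$. By \eqref{eq:cross} and Lemma \ref{le:value}(b), the only equilibrium is $\mu_x^U$. As $P\uparrow1$, its profit tends to $R(x)$ and $\eta\to c/(p\,x\,t(x))$. So $\hp_\R\ge R^*$.

Finally, $t$ is nondecreasing and right-continuous, so $R$ is upper semicontinuous. Its limit as $x\to1$ is $0$, which shows that $R^*\ge0$. Its limit as $x\to0$ is $1-cm/(p\dl)<a$. If $\hp_\R>a$, then $\hp_\R=R^*>a$, and the supremum is attained in $(0,1)$.
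\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rank}]
We know that $\hp\ge\hp_\D>a$. For parts (i) and (ii) we may therefore assume that $\hp_\R>a$, so that $\hp_\R=R(x)$ for some $x\in(0,1)$. Write $\alpha=1-x$.

{\em Part (i):} All early adopters under $\mu_x^U$ have degree at least $t(x)$, so $\alpha m/t(x)\ge\beta(\mu_x^U)>0$. Since $p<1$, \eqref{eq:loss} gives $R(x)<W(\mu_x^U)\le\hp$.

{\em Part (ii):} We have
\begin{equation}
\label{eq:beta}
\beta(\mu_x^L)\le\frac{\alpha m}{\dl}\le\frac{\alpha m}{p\,\du}\le\frac{\alpha m}{p\,t(x)} .
\end{equation}
Also, $U(\mu)=G(x)-m\sum_d\tf(d)\mu(d)x^d/d$ for any $\mu$ with waiting share $x$. Lemma \ref{le:rearr} with $g(d)=x^d/d$ gives $U(\mu_x^L)\le U(\mu_x^U)$. If the network is not regular, then $\mu_x^L\ne\mu_x^U$ and this inequality is strict. If it is regular, the middle inequality in \eqref{eq:beta} is strict. In either case \eqref{eq:loss} gives $\hp_\D\ge W(\mu_x^L)>R(x)$.

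{\em Part (iii):} The mean of $f_n$ is $nm$, and a neighbor has degree $nd$ with probability $\tf(d)$. Put $\alpha_n=\ln n/(n\dl)$. Any strategy with $\alpha=\alpha_n$ has $U\le(1-\alpha_n)^{n\dl}\le1/n$. For large $n$, the early adopters under $\mu^U_{1-\alpha_n}$ all have degree $n\du$, and those under $\mu^L_{1-\alpha_n}$ all have degree $n\dl$. By \eqref{eq:loss},
\begin{equation}
\label{eq:dense}
L\le\frac{cm\alpha_n}{\du}+\frac1n,\qquad L_\D\le\frac{cm\alpha_n}{\dl}+\frac1n,\qquad L_\R\le\frac{cm\alpha_n}{p\,\du}+\frac1n .
\end{equation}
In particular $\hp_\R>a$ for large $n$.

For any one of the three problems, let $\mu$ be an optimal strategy given by Theorem \ref{th:opt} or Proposition \ref{pr:restricted}. The shortfall is at least $1-W(\mu)$; for $\R$ this was shown in part (i). By \eqref{eq:sandwich} and \eqref{eq:dense}, $\beta(\mu)\to0$ and $f(\dl)x^{n\dl}=O(\ln n/n)$. The latter implies
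\[
\alpha\ge1-\exp\Big(-\frac{\ln n-\ln\ln n-O(1)}{n\dl}\Big)=(1-o(1))\alpha_n .
\]
In the unrestricted problem, $\beta(\mu)\ge m\alpha/\du$. In the two-price problem, $\beta(\mu)<f(\dl)$ for large $n$, so only degree $n\dl$ buys early and $\beta(\mu)=m\alpha/\dl$. In the referral problem, $t(x)\le n\du$. By \eqref{eq:loss}, each shortfall is thus at least $1-o(1)$ times the first term of its bound in \eqref{eq:dense}. Since $1/n=o(\alpha_n)$, the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
By Theorem \ref{th:opt} and Proposition \ref{pr:restricted}, $\hp_\D=\hp$ if and only if some lower-threshold strategy maximizes $W$.

{\em Part (i):} By \eqref{eq:foc}, a maximizer has $\mu(d)=1$ for all large $d$. If the support is unbounded, a lower-threshold strategy with this property is identically $1$. This contradicts $x>0$.

{\em Part (ii):} Define
\[
h(x)=x\varphi_{\du}(x),\qquad \psi(x)=\varphi_{\dl}(x)-\varphi_{\du}(x),\qquad z=\Big(\frac{c}{\du+1}\Big)^{1/\du}.
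\]
Then $z\in(0,1)$ is the unique maximizer of $h$ on $[0,1]$, and $\psi'(x)=x^{\du-1}-x^{\dl-1}<0$ on $(0,1)$. Using $c=(\du+1)z^{\du}$, we get $\varphi_{\du}(z)=z^{\du}$ and
\[
\dl\,\psi(z)=(\du-\dl+1)z^{\du}-z^{\dl}.
\]
So \eqref{eq:range} is equivalent to $\psi(z)<0$. By \eqref{eq:y}, a strategy under which only degrees $\dl$ and $\du$ wait has
\begin{equation}
\label{eq:twopoint}
W=a+m\big(h(x)+y(\dl)\psi(x)\big).
\end{equation}

{\em Step 1: Sufficiency.} Suppose that $\psi(z)<0$. Choose an open interval $I\subset(0,1)$ containing $z$ on which $\psi<0$, and $\kappa>0$ such that $h\le h(z)-\kappa$ outside $I$. Take $f$ supported on $\{\dl,\du\}$ with $0<\tf(\dl)<\min\{1-z,\kappa/2\}$. Since $|\psi|\le2$, \eqref{eq:twopoint} gives $W\le a+mh(z)$ both for $x\in I$ and for $x\notin I$. Equality holds for $y(\dl)=0$ and $y(\du)=z$, which is a feasible lower-threshold strategy.

{\em Step 2: Necessity.} Suppose that a lower-threshold strategy $\mu$ maximizes $W$. Since $0<x<1$, we have $\mu(\dl)>0$ and $\mu(\du)<1$. By \eqref{eq:foc},
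\[
\varphi_{\dl}(x)\le\lambda\le\varphi_{\du}(x).
\]
Moreover $\lambda=\sum_k y(k)x^{k-1}\ge x^{\du}$, with equality only if $y$ is concentrated on $\du$. Hence $x^{\du}\le\varphi_{\du}(x)$, which means $x\le z$. It follows that $\psi(z)\le\psi(x)\le0$.

It remains to exclude $\psi(z)=0$. In that case $x=z$ and $\lambda=z^{\du}$. So $y(\du)=z$, all other $y(d)$ vanish, and $W(\mu)=a+mh(z)$. Fix $q=\min\{\tf(\dl),z/2\}$. For $s\in[z/2,z]$, consider the feasible strategy with $y(\dl)=q$, $y(\du)=s-q$ and all other $y(d)=0$. By \eqref{eq:twopoint}, it has $W=a+m(h(s)+q\psi(s))$. At $s=z$ this equals $W(\mu)$ and has derivative $mq\psi'(z)<0$. A slightly smaller $s$ therefore improves on $\mu$, a contradiction.

{\em Part (iii):} Regular networks have $\hp_\D=\hp$. Otherwise $1\le\du-\dl\le\sigma\du$, where $\sigma=1-1/K<1$. The function $u\mapsto\ln(1+u)/u$ is decreasing, so for all sufficiently large $\du$,
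\[
\frac{\ln(\du-\dl+1)}{\du-\dl}\ge\frac{\ln(\sigma\du+1)}{\sigma\du}>\frac{\ln((\du+1)/c)}{\du}.
\]
Thus \eqref{eq:range} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
{\em Part (i):} The inequality $L<L_\R$ is Theorem \ref{th:rank}(i).

{\em Step 1: The upper bound.} Let $\mu$ maximize $W$, with waiting share $x=1-\alpha$. By \eqref{eq:sandwich}, both $\beta(\mu)$ and $G(x)$ are at most $L/c$. For $s\in[0,1)$, put $x_s=(1-s)x+s$. Convexity of $G$ gives $G(x_s)\le G(x)+s$. By Proposition \ref{pr:restricted} and \eqref{eq:loss},
\begin{equation}
\label{eq:avg}
L_\R\le1-R(x_s)\le\frac Lc+s+\frac cp\cdot\frac{m\alpha}{t(x_s)} .
\end{equation}
Since $t$ is the quantile function of $\tf$, Lemma \ref{le:rearr} with $g(d)=1/d$ gives
\[
\int_0^1\frac{m\alpha}{t(x_s)}\,ds=m\int_x^1\frac{dv}{t(v)}=\beta(\mu_x^U)\le\beta(\mu)\le\frac Lc .
\]
Let $u=L_\R-L/c$, and note that $u\le1$ because $\hp_\R\ge0$. If $u\le0$ there is nothing to prove. Otherwise, integrating \eqref{eq:avg} over $[0,u)$ gives
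\[
\frac{u^2}{2}=\int_0^u(u-s)\,ds\le\frac cp\cdot\frac Lc=\frac Lp .
\]

{\em Step 2: Sharpness.} For small $\ell>0$, put $k(v)=\max\{\ell-v,\ell^3\}$ and
\[
T(v)=1\ \text{ for } 0\le v<\ell^3,\qquad T(v)=\Big\lfloor\frac{c}{p\,\ell^3k(v)}\Big\rfloor\ \text{ for }\ell^3\le v<1 .
\]
For small $\ell$, the function $T$ is nondecreasing and right-continuous, takes finitely many values, and exceeds $1$ on $[\ell^3,1)$. Let $\tf$ be the law of $T(V)$ for $V$ uniform on $[0,1)$. It corresponds to the degree distribution $f(d)=m\tf(d)/d$, where $1/m=\int_0^1dv/T(v)$, and its quantile function is $t=T$.

As $\ell\to0$, rounding changes $T$ by a factor $1+o(1)$ uniformly, and $\int_{\ell^3}^1k(v)\,dv=\ell^2/2+O(\ell^3)$. Hence
\[
f(1)=m\ell^3=1-(1+o(1))\frac{p\ell^2}{2c}.
\]
The strategy under which exactly the consumers of degree $1$ wait has $x=\ell^3$. It shows that
\[
L\le\ell^3+c(1-f(1))=(1+o(1))\,p\ell^2/2 .
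\]

We now bound $1-R(x)$ from below using \eqref{eq:loss}. If $x<\ell^3$, then $t(x)=1$ and $1-R(x)\ge cm(1-\ell^3)/p\ge\ell$ for small $\ell$. If $x\ge\ell^3$, all consumers of degree $1$ wait under $\mu_x^U$, and $cm/(p\,t(x))\ge f(1)k(x)$. Hence
\[
1-R(x)\ge f(1)\big(x+(1-x)k(x)\big)\ge f(1)\,\ell(1-\ell).
\]
The last inequality is immediate for $x\ge\ell$, and follows from $k(x)\ge\ell-x$ for $x<\ell$. By Proposition \ref{pr:restricted},
\[
L_\R\ge\min\{c,1-R^*\}\ge(1-o(1))\ell\ge(1-o(1))\sqrt{2L/p}.
\]
Together with Step 1, this gives $L_\R\sim\sqrt{2L/p}$.

{\em Parts (ii) and (iii):} Fix $\ve\in(0,1)$. If $\beta(\mu)\le\ve$, at least a fraction $1-\ve$ of consumers wait, so $x\ge\Lambda(1-\ve)$. Equality holds for the upper-threshold strategy with $\beta=\ve$. A lower-threshold strategy has $x=1-\Lambda(\beta)$. Applying \eqref{eq:sandwich}, with the cases $\beta\le\ve$ and $\beta>\ve$ treated separately for the lower bounds, we obtain
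\begin{align}
c\min\{\ve,G(\Lambda(1-\ve))\}&\le L\le\ve+G(\Lambda(1-\ve)),\label{eq:lor1}\\
c\min\{\ve,G(1-\Lambda(\ve))\}&\le L_\D\le\ve+G(1-\Lambda(\ve)).\label{eq:lor2}
\end{align}
These hold for every $\ve$, and so give the stated conditions for $L\to0$ and $L_\D\to0$. By part (i), $L_\R\to0$ if and only if $L\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:JR}]
Write $\asymp$ for equality up to positive factors that depend only on $r$, $a$ and $p$. The degree has the law of $\lceil MQ(V)\rceil$, where $V$ is uniform on $(0,1)$ and
\[
Q(v)=r\big((1-v)^{-1/(1+r)}-1\big).
\]
Since $\int_0^1Q=1$, we have $M\le m\le M+1$. Also $Q(v)\asymp v$ for $v\le1/2$, and $Q(v)\asymp(1-v)^{-1/(1+r)}$ for $v\ge1/2$. Integrating, for $1/M\le\ve\le1/2$,
\[
\Lambda(\ve)\asymp\ve^2,\qquad 1-\Lambda(1-\ve)\asymp\ve^{r/(1+r)} .
\]
Next, $f(d)=O(1/M)$ for all $d$, and $f(d)\asymp1/M$ for $d\le M$. It follows that
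\[
G(1-\alpha)\asymp\frac1{M\alpha}\qquad\text{for }1/M\le\alpha\le1/2 .
\]
Here the upper bound sums a geometric series, and the lower bound keeps the terms $d\le1/\alpha$, for which $(1-\alpha)^d\ge1/4$.

With $\ve=M^{-1/3}$ we get $G(1-\Lambda(\ve))\asymp\ve$ for large $M$, so \eqref{eq:lor2} gives $L_\D\asymp\ve$. With $\ve=M^{-(1+r)/(1+2r)}$ and $x=\Lambda(1-\ve)$ we get $G(x)\asymp\ve$, so \eqref{eq:lor1} gives $L\asymp\ve$. For this $x$ we have $t(x)\ge MQ(1-\ve)$, and hence $m(1-x)/t(x)=O(\ve)$. By \eqref{eq:loss}, $L\le L_\R\le1-R(x)=O(\ve)$. The final claim follows from $(1+r)/(1+2r)>1/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ext}]
Fix an equilibrium $\mu$, and let $w(d)\ge0$ be the expected reward of an early adopter of degree $d$ when quality is high. When quality is low nobody buys late, so no reward is paid. A consumer can secure zero by never buying, so $\mu(d)>0$ requires $P_0(d)\le a+pw(d)$. The seller's net receipt $P_0(d)-w(d)$ is thus at most $a$. A late buyer must be informed and pays at most $1$. Profit is therefore at most $W(\mu)$, which is at most $\hp$ by Theorem \ref{th:opt}.
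\end{proof}

\end{document}
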